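\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Causal Persuasion with Finite Data:\\ Exponential Thresholds in Gaussian Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much data does it take to see through a false causal story? With perfect data, a sender who chooses which variables to disclose cannot make a sophisticated receiver reverse a causal link. We show that this protection can require exponentially large samples. We study linear Gaussian worlds with $n$ potential controls, whose covariance matrix is well conditioned but otherwise arbitrary and whose effects have a small random component. The receiver tests partial correlations given the disclosed controls. If a story omits $m\ge1$ links and $Z$ partial disclosures fit it roughly, then it can be forged up to sample size $(1+Z)^{2/m}$ and no further, within a factor $e^{o(n)}$. Given one extra variable that is tied to the others only by the random effects, a true link can be reversed up to sample size $4^{n+o(n)}$. If no single control is dominant, a true link can be erased in exponentially large samples as soon as two sets of controls give it clearly opposite signs. The sender chooses before the sample is drawn, and no test distinguishes his evidence from full disclosure in a world where his story is true.

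\medskip
\noindent\textbf{JEL-codes}: C12, C18, D83

\medskip
\noindent\textbf{Keywords}: causal persuasion, specification search, strong faithfulness, random subset sums
\end{abstract}

\section{Introduction}

A causal argument usually rests on a zero. The groups are balanced once we add controls. The placebo outcome does not move. The effect disappears when we account for background. A zero is convincing because it seems unlikely to occur by accident, and it is more convincing when it is precisely estimated and replicates in new data. But someone chose the controls. How precise must a zero be before that choice cannot explain it? Which stories can be supported by zeros that were found by searching?

\citet{BS}, henceforth BS, provide the model in which to ask these questions. A sender discloses some of the variables in the world. A sophisticated receiver accepts a causal claim only if every model consistent with the disclosed data implies it. BS find firm limits to deception. The sender can never reverse a true causal relation, and he can never make a true link disappear. Even to dispel a spurious link he must account for every source of confounding. These limits are derived for a receiver who sees the exact distribution of the disclosed variables. BS leave finite samples for future work, and note that sampling error could make persuasion either harder or easier.

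We determine how large the sample must be for such limits to apply. Our world is linear and Gaussian, with a few variables of interest and $n$ potential controls. The controls may depend on each other in any way, provided their covariance matrix is well conditioned. Their effects are arbitrary, subject to a bound on total size, plus a small random perturbation that rules out exact coincidences. The sender chooses the controls to disclose, and the receiver then tests conditional independence on $N$ fresh observations.

Our first result gives a threshold for every story. Suppose that the story omits $m\ge 1$ links, and that $Z$ disclosures fit it to within $1/n$. Then the sender can instill it if $N$ is below $(1+Z)^{2/m}$ and cannot if $N$ is above, up to a factor $e^{o(n)}$ (Theorem~\ref{thm:main}). In other words, each zero uses up a factor $\sqrt N$ of the sender's options. This is far from the familiar cost of multiple testing. A sample of size $O(n)$ estimates all $2^n$ specifications to any fixed accuracy, but it cannot expose a specification whose \emph{population} coefficient is almost zero.

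The remaining results show that $Z$ is often exponentially large. Call a variable a \emph{bystander} if only the random perturbation ties it to the other variables. The sender can instill any graph whose missing links all involve bystanders (Theorem~\ref{thm:bystander}). In particular, one bystander lets him reverse a true link, however strong the link and however small the perturbation, and the threshold for this is $4^{n+o(n)}$ (Theorem~\ref{thm:reverse}). The threshold stays the same if the receiver tests every subset of the disclosed controls.

We then ask when a link can be erased. Suppose no single control is dominant. If all specifications agree on the sign of the link, with a fixed margin, then $O(n)$ observations protect the receiver. If two specifications clearly disagree, she needs exponentially many. The threshold lies between the squares of two counts of the specifications with the minority sign, one strict and one lenient (Theorem~\ref{thm:sign}). Finally, when the controls account for enough of the variance, every story can be forged, effect sizes included (Proposition~\ref{prop:any}).

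Section~\ref{sec:lit} reviews the literature and Section~\ref{sec:ex} gives an example. The model is in Section~\ref{sec:model}, and the results are in Sections~\ref{sec:persuade} and~\ref{sec:dissuade}. Section~\ref{sec:disc} discusses the assumptions. All proofs are in Appendix~\ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}

\paragraph{Model persuasion.}
\citet{Spiegler} introduced subjective causal graphs to economics; see \citet{Ambuehl} for a survey. In \citet{SS} the sender picks a model to fit a fixed sample, and \citet{ESW} bound the correlation that a misspecified graph can produce. BS let the sender pick the variables and require exact consistency. We keep their sender and their acceptance rule, and replace exact independence by a statistical test. Our sender need not see the sample, so his success is not a form of overfitting.

\paragraph{Near violations of faithfulness.}
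\citet{Robins} show that faithfulness does not make causal discovery uniformly consistent, and \citet{KMW} show that its conclusions can flip repeatedly as the sample grows. These arguments choose the parameters of the world adversarially. The closest statistical work is \citet{Uhler}. They give lower bounds on the volume of parameters for which \emph{some} partial correlation is misleadingly small, for trees, cycles and the bipartite graphs $K_{2,p-2}$. The last case already exploits an exponential number of conditioning sets. A sender needs more: a prescribed list of partial correlations must vanish together while the others do not. We find the exponent at which this is possible. \citet{Koyuncu} study deception by withholding entries of the sample, which our sender cannot do.

\paragraph{Specification search.}
\citet{Leamer} proposed trusting a coefficient only if its sign survives all choices of controls, and \citet{Sala} proposed looking at its distribution across those choices. \citet{Tsao} and \citet{Dang} measure how much a specification must change to overturn a finding. Theorem~\ref{thm:sign} gives both classical diagnostics a role. Leamer's separates linear from exponential sample sizes, and the number of specifications with the minority sign bounds the exponent from both sides.

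\paragraph{Random subset sums.}
It is well known that subset sums of independent random numbers approximate a target with exponential accuracy \citep{KKLO,Lueker,BCP}. There are versions for vectors \citep{Costello,Becchetti}. This is the mechanism at work when the controls are independent. With dependent controls, partial covariances are not sums over the omitted variables, and those results do not apply. We use the second moment method on a well-separated family of subsets, as \citet{Becchetti} do. Our main tool is a hitting lemma for correlated Gaussian vectors (Lemma~\ref{lem:hit}). Its conditioning step is in the spirit of correlation rounding \citep{RT}. We also use the steering argument of \citet{Blackwell}, and our perturbation model follows the smoothed analysis of \citet{ST}.

\section{Illustrative example}\label{sec:ex}

A training provider wants a firm to believe that training $x$ raises pay $y$. In truth the link runs the other way, because well-paid employees are sent to more courses. The provider also has data on commuting time $z$, which neither affects nor is affected by $x$ or $y$. There are $n$ independent standardized background characteristics $c_1,\dots,c_n$, with small total effects $a_{lx},a_{ly},a_{lz}$ on the three variables. If he discloses the characteristics in $S$, then
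\[
\Cov(x,z\mid c_S)=\sum_{l\notin S}a_{lx}a_{lz}.
\]
With generic effects this is never zero unless he discloses everything. But there are $2^n$ such sums, and he can find one that is extremely small while $\Cov(y,z\mid c_S)$ is not. The firm then sees that training and commuting are unrelated given the controls, and that both are related to pay. The only consistent model is $x\to y\leftarrow z$. If the firm collects new data, the result replicates.

A rival may wish to show instead that training and pay are not linked at all. Suppose the true coefficient is $0.2$, the noise terms have unit variance, and $c_l$ has direct effects $g_l/\sqrt n$ on $y$ and $g_l'/\sqrt n$ on $x$, with $g_l,g_l'$ independent standard normal. Then
\[
\Cov(x,y\mid c_S)=0.2+\frac1n\sum_{l\notin S}g_l(0.2g_l+g_l').
\]
Full disclosure gives $0.2$. Omitting exactly the controls with negative terms gives about $-0.03$ for large $n$. By Theorem~\ref{thm:sign}, this modest change of sign is enough to produce a zero of exponential precision.

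\section{Model}\label{sec:model}

\subsection{Setup}

\paragraph{The world.}
There are $d\ge2$ \emph{focal variables} $X=(X_1,\dots,X_d)$ and $n$ \emph{controls} $c=(c_1,\dots,c_n)$, related by
\[
X=BX+\Lambda^\top c+e,\qquad c\sim\mathcal N(0,\Gamma),\qquad e\sim\mathcal N(0,D).
\]
The matrix $B$ holds the link coefficients of a directed acyclic graph (DAG), the \emph{true model}. The noise $e$ is independent of $c$, and $D$ is diagonal and positive. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Frobenius norm. The following assumption is maintained throughout.

\begin{assumption}\label{ass}
The eigenvalues of $\Gamma$ lie in $[1/\kappa,\kappa]$. Moreover, $\Lambda=\bar\Lambda+\sigma G_0/\sqrt n$, where $\|\bar\Lambda\|\le\kappa$, $\sigma>0$, and $G_0$ has independent standard normal entries.
\end{assumption}

We hold $d,B,D,\kappa,\sigma$ fixed and let $n\to\infty$. The matrices $\Gamma$ and $\bar\Lambda$ are nonrandom and may vary arbitrarily with $n$. The perturbation adds variance of order $\sigma^2$ to each focal variable, and $\sigma$ may be as small as we like. \emph{With high probability} (w.h.p.) means with probability tending to one, over both the world and the sample.

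\paragraph{Data and consistency.}
A \emph{disclosure} is a set $S\subseteq[n]$. The receiver sees $N=N(n)\ge3n$ independent draws of $(X,c_S)$. She declares a statement $(a\perp b\mid W)$ true if its sample partial correlation is at most
\[
\lambda\equiv\frac{\log N}{\sqrt N}
\]
in absolute value. In any fixed world this test is correct in the limit $N\to\infty$.

The receiver knows that the controls are predetermined, and conditions on all that she is shown. A DAG on the focal variables is \emph{consistent} if, for all $i,j,J$, the set $X_J$ d-separates $X_i$ and $X_j$ exactly when she declares $(X_i\perp X_j\mid X_J,c_S)$ true. As in BS, she is \emph{persuaded} that $x$ causes $y$ if a consistent DAG exists and every consistent DAG has a directed path from $x$ to $y$.

Theorem~\ref{thm:reverse} also covers an \emph{exhaustive} receiver, who does not assume that the controls come first. She considers all DAGs on $(X,c_S)$. She requires agreement with her tests on every statement that mentions a focal variable in any position, and uses the same acceptance rule.

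\paragraph{The sender.}
The sender knows the parameters of the world. He chooses $S$ from a \emph{menu} $\cS$, which is a nonempty, nonrandom family of proper subsets of $[n]$. A menu can encode a budget or a list of mandatory controls. Unless stated otherwise, it contains all proper subsets. We say that he \emph{can} achieve an outcome if it results from a disclosure chosen, by a fixed rule, without seeing the sample. We say that he \emph{cannot} if no disclosure in the menu achieves it on the realized sample.

\subsection{Stories}

Write $\Sigma_S\equiv\Cov(X\mid c_S)$, and let $\hat\Sigma_S$ be its usual unbiased estimate. Let $H$ be a DAG on the focal variables with $m\ge1$ missing links, and number the variables in a causal order of $H$. For a positive definite $\Sigma$, let $\theta(\Sigma)$ list the coefficients $\beta_j\in\R^{j-1}$ and the residual variance $\omega_j$ in the regression of each $X_j$ on $X_1,\dots,X_{j-1}$.

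\begin{definition}[Box and story]
A \emph{box} for $H$ is a product set $K$ of values of $\theta$. Its factors are $\{0\}$ for each missing link, a nondegenerate compact interval for each link, and a nondegenerate compact interval in $(0,\infty)$ for each variance. The pair $(H,K)$ is a \emph{story} if every covariance matrix in the box is faithful to $H$.
\end{definition}

A story thus specifies both a graph and effect sizes. Among the matrices that satisfy the independences of $H$, the faithful ones form an open and dense set, since the others satisfy one of finitely many nontrivial polynomial equations \citep{SGS,Uhler}. Hence every faithful matrix lies in arbitrarily small stories.

A disclosure \emph{instills} $H$ if the consistent DAGs are exactly those Markov equivalent to $H$. It instills $(H,K)$ if, in addition, $\theta(\hat\Sigma_S)$ is within $\lambda$ of $K$. Distances to $K$ are in the maximum norm.

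\begin{definition}[Misfit]
The \emph{misfit} $\mu(S)$ is the distance from $\theta(\Sigma_S)$ to $K$. We let $Z(\eps)$ be the number of $S\in\cS$ with $\mu(S)\le\eps$.
\end{definition}

\section{Causal persuasion with finite data}\label{sec:persuade}

\subsection{The sample size threshold}

We begin with a benchmark. With enough data, omitting controls gains the sender nothing.

\begin{proposition}\label{prop:bench}
If $|\cS|\,n(\log N)^2/\sqrt N\to0$, then w.h.p.\ no disclosure in $\cS$ leads the receiver to declare any independence.
\end{proposition}

Every deception below is therefore due to the sample being finite. The next theorem says how much data is enough for a given story.

\begin{theorem}\label{thm:main}
Fix a story with $m\ge1$ missing links, a menu, and $\zeta>0$. Let $Z=Z(1/n)$. Then w.h.p.\ both of the following hold.
\begin{enumerate}[nosep]
\item If $N^{m/2}\le Ze^{-\zeta n}$, the sender can instill the story.
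\item If $N^{m/2}\ge(1+Z)e^{\zeta n}$, he cannot.
\end{enumerate}
\end{theorem}

The $Z$ disclosures that fit roughly behave as if their $m$ errors were spread evenly around zero. Up to subexponential factors, a fraction $N^{-m/2}$ of them pass all tests. Note that part~1 concerns a sender who does not see the sample, and part~2 a sender who does. Seeing the sample does not change the exponent.

One might hope that a better test would protect the receiver. It cannot do so without also rejecting honest evidence.

\begin{proposition}\label{prop:twin}
Under the condition in part~1 of Theorem~\ref{thm:main}, w.h.p.\ the sender's disclosure $S$ has the following property. There is a linear Gaussian world whose only variables are $(X,c_S)$, whose true model is $H$ with parameters in $K$, and whose $N$-observation sample is within $O(1/n)$ of the disclosed sample in total variation.
\end{proposition}

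In that world nothing is hidden and the story is true. Any acceptance rule based on the disclosed sample accepts in the two worlds with the same probability, up to $O(1/n)$. The same is true of the successful disclosures in all the results below.

\subsection{Reversing a causal link}

To apply Theorem~\ref{thm:main} we must count the disclosures that fit roughly. The count is as large as it can be when the story's zeros involve variables of the following kind.

\begin{definition}[Bystander]
A focal variable is a \emph{bystander} if it has no links to other focal variables in the true model and its column of $\bar\Lambda$ is zero.
\end{definition}

\begin{theorem}\label{thm:bystander}
Let $H$ be any DAG on the focal variables with $m\ge1$ missing links, each of which has a bystander as an endpoint. Let $\cS=\{S:|S|\le k\}$ for any $k=k(n)<n$, and fix $\zeta>0$. If $N^{m/2}\le|\cS|e^{-\zeta n}$, then w.h.p.\ the sender can instill $H$. If $N^{m/2}\ge|\cS|e^{\zeta n}$, then w.h.p.\ he cannot.
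\end{theorem}

The threshold does not depend on the true model, or on how $H$ orients the links among the other variables. The forged links do not fade as $n$ grows: in the proof, every partial correlation that $H$ requires to be nonzero is bounded away from zero by a constant.

BS establish a link by disclosing one obvious cause of $y$, or two non-obvious causes that act through $x$. Bystanders can imitate both. With two of them, the sender can instill $z_1\to x\leftarrow z_2$, $x\to y$, up to sample size $4^{n/3+o(n)}$. This is the Y-structure, which certifies causation even to a receiver who allows for hidden confounders \citep{Mani}. With one bystander we obtain the finite-sample counterpart of Theorem~1 of BS.

\begin{theorem}\label{thm:reverse}
Let the focal variables be $x,y,z$, where the true model is $y\to x$ and $z$ is a bystander. Fix $\zeta>0$.
\begin{enumerate}[nosep]
\item If $N\le4^ne^{-\zeta n}$, then w.h.p.\ the sender can persuade the receiver that $x$ causes $y$. If also $N\ge e^{\zeta n}$, the same is true of the exhaustive receiver.
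\item If $N\ge4^ne^{\zeta n}$, then w.h.p.\ no disclosure, partial or full, persuades either receiver that $x$ causes $y$.
\end{enumerate}
When $\Gamma$ is diagonal, these conclusions still hold if the exhaustive receiver also tests all statements about the controls alone.
\end{theorem}

The receiver in the last sentence is exactly the sophisticated receiver of BS, with a test in place of exact knowledge of each independence.

\section{Dissuasion and arbitrary stories}\label{sec:dissuade}

\subsection{Erasing a link}

Now let the focal variables be just $x$ and $y$, with or without a true link. The sender \emph{dissuades} the receiver if she declares $(x\perp y\mid c_S)$. Let $f(S)\equiv\Cov(x,y\mid c_S)$, which has the sign of the regression coefficient in specification $S$. For $\tau\in\R$, define the \emph{minority count}
\[
R(\tau)\equiv\min\big\{\#\{S\subseteq[n]:f(S)\ge\tau\},\ \#\{S\subseteq[n]:f(S)\le-\tau\}\big\}.
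\]
For $\tau>0$, the count $R(\tau)$ ignores specifications within $\tau$ of zero, and $R(-\tau)$ credits them to both sides.

A change of sign does not help the sender if one powerful control makes $f$ jump over zero. We say that \emph{no control is dominant} if the largest absolute coefficient on any control, in any regression of a focal variable on a set of controls, tends to zero in probability. For example, this holds if the controls are independent and the largest absolute entry of $\bar\Lambda$ tends to zero.

\begin{theorem}\label{thm:sign}
Suppose no control is dominant, and fix $\tau,\zeta>0$. There are constants $b,C>0$, not depending on $\zeta$, such that w.h.p.\ all of the following hold.
\begin{enumerate}[nosep]
\item If $\sqrt N\le R(\tau)e^{-\zeta n}$, the sender can dissuade the receiver.
\item If $\sqrt N\ge(1+R(-\tau))e^{\zeta n}$, he cannot.
\item If $R(2\tau)\ge1$, then $R(\tau)\ge e^{bn}$.
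\item If $R(-\tau)=0$ and $N\ge Cn$, he cannot dissuade her.
\end{enumerate}
\end{theorem}

By parts~1 and~3, a single pair of specifications with clearly opposite signs lets the sender erase the link in exponentially large samples. With perfect data, a true link cannot be erased at all. The hypothesis of part~4 is Leamer's robustness criterion with a margin.

\subsection{When every story can be told}

If the controls account for enough of the variance of the focal variables, the sender needs neither bystanders nor any further assumption.

\begin{proposition}\label{prop:any}
Let $H$ be any DAG on the focal variables with a missing link, and let $\Sigma^*$ be faithful to $H$. There are $\bar\omega,b>0$, depending only on $\Sigma^*,B,\sigma,\kappa$, with the following property. Suppose the entries of $D$ are at most $\bar\omega$ and $N\le e^{bn}$. Then for every fixed $u>0$, w.h.p.\ the sender can instill a story $(H,K)$ whose link coefficients are all within $u$ of those of $\Sigma^*$.
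\end{proposition}

\section{Discussion}\label{sec:disc}

\paragraph{Assumptions regarding the players.}
As in BS, the receiver does not know which variables were withheld. One who knew the full list could demand it. Proposition~\ref{prop:twin} applies to every acceptance rule, but it does not say that the honest world is likely under a given prior, and we do not solve for equilibrium with a Bayesian receiver. The sender knows the parameters exactly and searches at no cost. Checking all $2^n$ disclosures takes time polynomial in $N$ when $N$ is exponential in $n$; we make no claim about faster search.

\paragraph{Assumptions regarding the data.}
In a Gaussian world a conditional independence is one equation, however many controls there are. In a nonparametric world it is many equations, and our results do not cover that case. It also matters that every control has some random effect on every focal variable. Finally, the thresholds are asymptotic and are determined only up to a factor $e^{o(n)}$. They are not numerical guarantees for a particular $n$.

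\section{Conclusion}

In the worlds we study, the strength of a zero as causal evidence depends on the number of specifications from which it could have been selected. A story with $m$ zeros can be forged as long as that number clearly exceeds $N^{m/2}$, and replication with the same controls does not expose the forgery. Restricting the menu is far more effective than collecting data. By Proposition~\ref{prop:bench}, a menu of polynomial size, fixed before the effects of the controls are known, makes a polynomial sample sufficient.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

The letters $C$ and $b$ denote large and small positive constants that do not depend on $n$, $N$ or $S$, and $n$ is taken large. Let $h$ be the binary entropy in nats. For $t\le1/2$, at most $e^{h(t)n}$ subsets of $[n]$ have size at most $tn$. For a matrix $A$, we write $A_S$ for its rows in $S$.

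Put $A=\Lambda(\Id-B)^{-\top}$ and $\Psi=(\Id-B)^{-1}D(\Id-B)^{-\top}$. Then $X$ is $A^\top c$ plus independent noise with covariance $\Psi$, so
\begin{equation}\label{eq:sigma}
\Sigma_S=\Psi+A^\top P_SA,\qquad P_S\equiv\Cov(c\mid c_S).
\end{equation}
The matrix $P_S$ vanishes outside $S^c\times S^c$, and on that block its eigenvalues lie in $[1/\kappa,\kappa]$. In particular, $\Sigma_S$ depends only on $A_{S^c}$. The coefficients in the regression of $X$ on $c_S$ are
\begin{equation}\label{eq:tilde}
\tilde A^S=A_S+\Gamma_{SS}^{-1}\Gamma_{SS^c}A_{S^c}.
\end{equation}
For $J\subseteq S$, the law of total covariance gives
\begin{equation}\label{eq:hide}
\Sigma_{S\setminus J}=\Sigma_S+(\tilde A^S_J)^\top\Cov(c_J\mid c_{S\setminus J})\,\tilde A^S_J .
\end{equation}

Call a random $n\times d$ matrix \emph{regular} if its mean has norm at most $C$ and its rows are independent Gaussian vectors with covariances between $\Id/(Cn)$ and $C\Id/n$. The matrix $A$ is regular, and this is the only property of $A$ that the lemmas use.

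By Gaussian concentration, $\Pr(\|A\|>C_0)\le e^{-n}$ for some constant $C_0$. We call $A$ \emph{bounded} if $\|A\|\le C_0$. In that case the covariance matrix of $(c,X)$ has eigenvalues in $[1/C,C]$, and so does every $\Sigma_S$. On such matrices $\theta$ is bi-Lipschitz and partial correlations are Lipschitz. A partial correlation is also within a constant factor, in absolute value, of the corresponding partial covariance, regression coefficient and precision entry.

Sample residual covariances are Wishart with at least $N/2$ degrees of freedom. So for bounded $A$ and $u\le1$, the estimation error in any one partial correlation, or in any one $\theta(\Sigma_S)$, satisfies
\begin{equation}\label{eq:sample}
\Pr(\text{error}>u\mid A)\le Ce^{-bNu^2}.
\end{equation}
Thus for a disclosure chosen without seeing the sample, the receiver's errors are $o(\lambda)$ w.h.p. If $N\ge e^{bn}$, then by a union bound this holds simultaneously for all disclosures and all statements.

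\begin{lemma}[Accidental zeros]\label{lem:anti}
Fix $S\subseteq[n]$ and a statement about $(X,c_S)$ that mentions a focal variable and is not of the form $(X_i\perp X_j\mid X_J,c_S)$. Let $\varrho$ be its partial correlation. For $u\le1/2$,
\[
\Pr\big(|\varrho|\le u,\ A\text{ bounded}\mid A_{S^c}\big)\le Cnu\log(1/u).
\]
\end{lemma}

\begin{proof}
Let $V\subseteq S$ index all controls mentioned, and let $X_J$ be the focal variables conditioned on. Any entry of $A$, given any set of other entries, has density at most $C\sqrt n$.

\emph{Case 1: the statement relates $c_l$ and $X_i$.} The coefficient on $c_l$ in the regression of $X_i$ on $(c_V,X_J)$ is
\[
\tilde A^V_{li}-(\Sigma_V)_{iJ}(\Sigma_V)_{JJ}^{-1}(\tilde A^V_{lJ})^\top .
\]
This is $A_{li}$ plus a function of the other entries, so the probability is at most $C\sqrt n\,u$.

\emph{Case 2: it relates $c_l$ and $c_{l'}$.} Then $J$ contains some $j$. The $(l,l')$ entry of the precision matrix of $(c_V,X_J)$ is
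\[
(\Gamma_{VV}^{-1})_{ll'}+\tilde A^V_{lJ}(\Sigma_V)_{JJ}^{-1}(\tilde A^V_{l'J})^\top .
\]
Set $(\xi,\xi')=(A_{lj},A_{l'j})$.

\emph{Case 3: it relates $X_i$ and $X_j$.} Then there is some $l\in S\setminus V$. The partial covariance is
\[
\Cov(X_i,X_j\mid X_J,c_V,c_l)+\Var(c_l\mid X_J,c_V)\,r_ir_j,
\]
where $r_i,r_j$ are the coefficients from Case~1 with $V\cup\{l\}$ in place of $V$. Set $(\xi,\xi')=(A_{li},A_{lj})$.

In Cases 2 and 3 the displayed quantity has the form $q(\xi-p)(\xi'-p')+p''$. Here $q,p,p',p''$ depend only on the entries other than $\xi,\xi'$, and $q\ge b$ when $A$ is bounded. Condition on those entries and integrate first over $\xi'$. The probability is at most
\[
\E\min\{1,\,C\sqrt n\,u/|\xi-p|\}\le Cnu\log(1/u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bench}]
Apply Lemma~\ref{lem:anti}, with $[n]$ as its set and $u=2\lambda$, to the $O(|\cS|)$ statements that the receiver might test. W.h.p.\ all their partial correlations exceed $2\lambda$ in absolute value. Since $|\cS|\le\sqrt N$, \eqref{eq:sample} shows that w.h.p.\ all estimation errors are at most $\lambda$.
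\end{proof}

\subsection{A hitting lemma}

The next lemma says that many pairwise separated Gaussian vectors hit small targets about as often as independent ones would. It holds with probability close to one, although the vectors may be strongly correlated.

\begin{lemma}[Hitting]\label{lem:hit}
Fix $d$, $L\ge1$ and $\gamma,\alpha\in(0,1)$. There are $b,C>0$, depending only on these, with the following property. Let $U_1,\dots,U_M$ be $n\times d$ matrices with $\|U_s\|\le L$ and
\begin{equation}\label{eq:sep}
|U_s\xi+U_{s'}\xi'|^2\ge\gamma^2(|\xi|^2+|\xi'|^2)\qquad\text{for all }s\ne s',\ \xi,\xi'\in\R^d.
\end{equation}
Let $\cB_1,\dots,\cB_M$ be Borel subsets of $\{y\in\R^d:|y|\le L\}$, each of volume $v$, and let $g$ be standard normal in $\R^n$. If $Mv\ge C$, then with probability at least $1-\alpha$ there are at least $bMv$ indices $s$ with $U_s^\top g\in\cB_s$.
\end{lemma}

\begin{proof}
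\emph{Step 1: remove the common directions.} The matrix $\Xi=M^{-1}\sum_sU_sU_s^\top$ has trace at most $L^2$. For a small $\rho>0$, let $\cE$ be the span of its eigenvectors with eigenvalue above $\rho$, so $\dim\cE\le L^2/\rho$. Let $V_s$ be the projection of $U_s$ onto $\cE^\perp$. Then
\begin{equation}\label{eq:overlap}
M^{-2}\sum_{s,s'}\|V_s^\top V_{s'}\|^2=\tr\big((\Xi|_{\cE^\perp})^2\big)\le\rho L^2 .
\end{equation}

\emph{Step 2: few indices are degenerate.} Call $s$ \emph{close} to a subspace $\cE'$ if $U_s\xi_s$ is within $\gamma/4$ of $\cE'$ for some unit vector $\xi_s$. By \eqref{eq:sep}, the projections of these vectors onto $\cE'$ are at least $\gamma/2$ apart, and they have norm at most $L$. Comparing volumes, at most
\[
M_0\equiv(1+4L/\gamma)^{L^2/\rho+d}
\]
indices are close to any given subspace of dimension at most $L^2/\rho+d$.

\emph{Step 3: condition.} Condition on the projection $g_\cE$ of $g$ onto $\cE$, and write $U_s^\top g=\nu_s+V_s^\top g$ with $\nu_s=U_s^\top g_\cE$. We have $\E|\nu_s|^2\le L^2$. By Markov's inequality, with probability at least $1-\alpha/2$, at least $3M/4$ indices have $|\nu_s|^2\le8L^2/\alpha$. Keep those among them that are not close to $\cE$. Since $v$ is bounded, taking $C$ large ensures $M\ge4M_0$, so at least $M/2$ indices are kept.

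For a kept $s$, the covariance of $V_s^\top g$ lies between $(\gamma/4)^2\Id$ and $L^2\Id$. Hence the conditional probability that $U_s^\top g\in\cB_s$ lies in $[b_1v,C_1v]$, where $b_1,C_1$ do not depend on $\rho$.

\emph{Step 4: the second moment.} For each kept $s$, all but $M_0$ of the kept $s'$ are not close to the sum of $\cE$ and the column space of $U_s$. For such a pair,
\[
|V_s\xi+V_{s'}\xi'|\ge\max\{\gamma|\xi'|/4,\ \gamma|\xi|/4-L|\xi'|\}.
\]
So the covariance of $(V_s^\top g,V_{s'}^\top g)$ has eigenvalues in a compact subinterval of $(0,\infty)$ that depends only on $\gamma$ and $L$. The same is true of its block-diagonal part. On this convex set of matrices, the centered Gaussian density is Lipschitz in the covariance, uniformly in its argument. The covariance of the two hitting indicators is therefore at most $C_2v^2\|V_s^\top V_{s'}\|$, with $C_2$ independent of $\rho$. For every other pair, including $s'=s$, it is at most $C_1v$.

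The number of kept indices that hit thus has conditional mean at least $b_1Mv/2$. By \eqref{eq:overlap} and the Cauchy--Schwarz inequality, its conditional variance is at most $C_1M_0Mv+C_2L\sqrt\rho\,(Mv)^2$. By Chebyshev's inequality, it falls below $b_1Mv/4$ with probability at most
\[
\frac{16}{b_1^2}\Big(\frac{C_1M_0}{Mv}+C_2L\sqrt\rho\Big).
\]
This is at most $\alpha/2$ if we first choose $\rho$ small and then $C$ large.
\end{proof}

The separation condition will come from the following lemma.

\begin{lemma}[Spread]\label{lem:spread}
Let $A$ be regular and $\delta>0$. There is $\gamma>0$ such that w.h.p.\ $A$ is bounded and $|(P_SA\xi)_I|\ge\gamma|\xi|$ for all $\xi\in\R^d$ and all disjoint $S,I\subseteq[n]$ with $|I|\ge\delta n$.
\end{lemma}

\begin{proof}
Fix $S$, $I$ and a unit vector $\xi$. The vector $(P_SA\xi)_I$ is Gaussian with covariance at least $(P_S^2)_{II}/(Cn)\succeq\Id/(C\kappa^2n)$. A ball of radius $2\gamma$ in $\R^{I}$ has volume at most $(C\gamma/\sqrt{|I|})^{|I|}$. So for small enough $\gamma$,
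\[
\Pr\big(|(P_SA\xi)_I|\le2\gamma\big)\le(C\gamma/\sqrt\delta)^{|I|}\le9^{-n}.
\]
Take a union bound over the at most $3^n$ pairs $(S,I)$ and over a finite $\gamma/(\kappa C_0)$-net of the unit sphere. When $A$ is bounded, passing from the net to the whole sphere loses at most $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a box $K$ with $m\ge1$ missing links. It need not be a story. We set aside a small part of the randomness in $A$ and use it to turn rough fits into precise ones, one focal variable at a time.

Write $A=A^0+G/n$, where $G$ has independent standard normal entries and is independent of the Gaussian matrix $A^0$. This is possible for large $n$. Let $g_j$ be the $j$th column of $G$, and let $A^j$ be $A^0$ with the first $j$ columns of $G/n$ added, so that $A^d=A$. Each $A^j$ is regular. Superscripts on $\Sigma_S$, $\mu$ and $Z$ show which matrix is used in \eqref{eq:sigma}. Let $\cG_\delta$ be the event that every $A^j$ satisfies the conclusion of Lemma~\ref{lem:spread} and every $|g_j|^2\le2n$. It holds w.h.p.

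Let $\mathbf e_j$ be the $j$th unit vector and put $Y=(P_SA^{j-1})^\top g_j\in\R^d$. Then
\begin{equation}\label{eq:step}
\Sigma^j_S=\Sigma^{j-1}_S+\frac{Y\mathbf e_j^\top+\mathbf e_jY^\top}{n}+\frac{g_j^\top P_Sg_j}{n^2}\,\mathbf e_j\mathbf e_j^\top .
\end{equation}
Step $j$ changes only row and column $j$, so $(\beta_j,\omega_j)$ does not change after step $j$. Let $\Sigma_{<j}$ be the leading $(j-1)\times(j-1)$ block of $\Sigma_S^{j-1}$, and let $Y_{<j}$ be the first $j-1$ coordinates of $Y$. In step $j$,
\begin{equation}\label{eq:beta}
\beta_j^{\rm new}=\beta_j^{\rm old}+\Sigma_{<j}^{-1}Y_{<j}/n .
\end{equation}
Let $m_j$ be the number of missing links between $X_j$ and earlier variables, so $\sum_jm_j=m$.

\begin{lemma}[First moment]\label{lem:first}
If $|S^c|\ge\delta n$, then $\Pr(\mu(S)\le\eps,\ \cG_\delta\mid A^0)\le C(n\eps)^m$.
\end{lemma}

\begin{proof}
Condition on $A^0,g_1,\dots,g_{j-1}$, with $A^{j-1}$ satisfying Lemma~\ref{lem:spread}. Then $Y$ is Gaussian with covariance at least $\gamma^2\Id$. By \eqref{eq:beta}, $n\beta_j^{\rm new}$ is Gaussian with covariance at least $b\,\Id$. Its $m_j$ constrained coordinates all lie in $[-n\eps,n\eps]$ with probability at most $C(n\eps)^{m_j}$. Multiply over $j$.
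\end{proof}

\begin{lemma}[Forward]\label{lem:fwd}
Fix $L\ge1$ and $\zeta>0$, and let $\eps\le1/n$ be nonrandom. W.h.p.,
\[
Z(\eps)\ge\big\lfloor Z^0(L/n)\,\eps^me^{-\zeta n}\big\rfloor .
\]
\end{lemma}

\begin{proof}
Condition on $A^0$. We may assume that $Z^0(L/n)\eps^m\ge e^{\zeta n}$. Choose $\delta\le1/4$ with $h(2\delta)\le\zeta/3$. Among the sets counted by $Z^0(L/n)$, keep those of the most common size. Then select greedily a subfamily $\cF_0$ in which $|S\setminus S'|\ge\delta n$ for all distinct $S,S'$. Each selection excludes at most $e^{h(2\delta)n}$ sets, so $|\cF_0|\ge Z^0(L/n)e^{-\zeta n/2}$.

We construct $\cF_0\supseteq\cF_1\supseteq\dots\supseteq\cF_d$ and constants $L_0=L,L_1,\dots,L_d$. On $\cG_\delta$, every $S\in\cF_j$ will satisfy two conditions: $\mu^j(S)\le L_j/n$, and the parameters of $X_1,\dots,X_j$ in $\theta(\Sigma^j_S)$ are within $\eps$ of their factors of $K$.

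Condition on the history before step $j$, with $A^{j-1}$ satisfying Lemma~\ref{lem:spread}. For $S\in\cF_{j-1}$ we define a target
\[
\cB_S=\cB'\times\cB''\times[0,1]^{d-j}
\]
for $Y$. For each missing link into $X_j$, take the interval $[0,\eps]$. For each link into $X_j$, take the subinterval of length $1/n$ of its factor of $K$ that is nearest to the current coefficient. Let $\cB'\subseteq\R^{j-1}$ be the set of $Y_{<j}$ for which \eqref{eq:beta} puts $\beta_j^{\rm new}$ in the product of these intervals. It is bounded by a constant, and its volume is $(n\eps)^{m_j}\det\Sigma_{<j}$.

If $Y_{<j}\in\cB'$ and $|g_j|^2\le2n$, then \eqref{eq:step} gives $\omega_j^{\rm new}=\omega_j^{\rm old}+(2Y_j+r)/n$ with $|r|\le C_1$, where $C_1$ does not depend on $Y_j$. Put $C_2=C_1+L_{j-1}$ and $\cB''=\pm[C_2,C_2+1]$. Choose the sign that moves $\omega_j$ toward the midpoint of its interval. Then $\omega_j^{\rm new}$ lies in that interval for large $n$. Thus $Y\in\cB_S$ implies the second condition. It also implies $\|\Sigma^j_S-\Sigma^{j-1}_S\|\le C/n$, which gives the first.

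Shrink the targets to a common volume $v=b(n\eps)^{m_j}$, and let $\cF_j$ consist of those $S\in\cF_{j-1}$ with $Y\in\cB_S$. The matrix $U_S=P_SA^{j-1}$ has bounded norm and vanishes on the rows in $S$. So for distinct $S,S'\in\cF_0$, Lemma~\ref{lem:spread} gives
\[
|U_S\xi+U_{S'}\xi'|^2\ge|(U_S\xi)_{S'\setminus S}|^2+|(U_{S'}\xi')_{S\setminus S'}|^2\ge\gamma^2(|\xi|^2+|\xi'|^2).
\]
Fix $\alpha>0$. By Lemma~\ref{lem:hit}, $|\cF_j|\ge b(n\eps)^{m_j}|\cF_{j-1}|$ with conditional probability at least $1-\alpha$, where $b$ now depends on $\alpha$. The size hypothesis of that lemma holds inductively, because $n\eps\le1$ and $|\cF_0|(n\eps)^m\ge e^{\zeta n/2}$.

Hence $Z(\eps)\ge|\cF_d|\ge bZ^0(L/n)\eps^me^{-\zeta n/2}$ with probability at least $1-d\alpha-o(1)$. Since $\alpha$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}[Backward]\label{lem:back}
If $A$ is bounded, then for every $S$ and every $L'>0$,
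\[
\Pr\big(\mu^0(S)>\mu(S)+L'/n,\ A^0\text{ bounded}\mid A\big)\le C/L' .
\]
\end{lemma}

\begin{proof}
Let row $l$ of $A$ have covariance $\Theta_l/n$. Given $A$, the rows of $G$ are independent, with means $(A_l-\E A_l)\Theta_l^{-1}$ and covariances at most $\Id$. The conditional mean of $G$ therefore has bounded norm. It follows that $\E[\|A^\top P_SG\|^2\mid A]\le C$ and $\E[\|G\|^2\mid A]\le Cn$. Since
\[
\Sigma^0_S-\Sigma_S=-\frac{A^\top P_SG+G^\top P_SA}{n}+\frac{G^\top P_SG}{n^2},
\]
we get $\E[\|\Sigma^0_S-\Sigma_S\|\mid A]\le C/n$. Apply Markov's inequality and the Lipschitz property of $\theta$.
\end{proof}

\begin{lemma}[From rough to precise fit]\label{lem:count}
Fix $L\ge1$ and $\zeta>0$, and let $\eps\le1/n$ be nonrandom. W.h.p.:
\begin{enumerate}[nosep,label=(\alph*)]
\item $Z(\eps)\ge\lfloor Z(L/n)\eps^me^{-\zeta n}\rfloor$;
\item if $(1+Z(1/n))\eps^m\le e^{-\zeta n}$, then $Z(\eps)=0$.
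\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:back} and Markov's inequality, $Z^0((L+L')/n)\ge Z(L/n)/2$ with probability at least $1-2C/L'-o(1)$. Apply Lemma~\ref{lem:fwd} with $\zeta/2$, and let $L'\to\infty$.

(b) We may assume $\eps\le e^{-\zeta n/m}$. Choose $\delta\le 1/2$ with $h(\delta)<\zeta/m$. If $\mu(S)\le\eps$, then the partial correlation for some missing link is at most $C\eps$ in absolute value. By Lemma~\ref{lem:anti}, with $[n]$ as its set, and a union bound, w.h.p.\ this happens for no $S$ with $1\le|S^c|<\delta n$.

If some $S\in\cS$ with $|S^c|\ge\delta n$ has $\mu(S)\le\eps$, select one as a function of $A$. By Lemma~\ref{lem:back}, it is counted by $Z^0\equiv Z^0((1+L')/n)$, except with probability $C/L'+o(1)$. Lemma~\ref{lem:fwd} at precision $1/n$ gives $Z^0\le(1+Z(1/n))n^me^{\zeta n/2}$ w.h.p. So the premise of (b) implies
\[
Z^0\eps^m\le n^me^{-\zeta n/2},
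\]
an event that depends only on $A^0$. Given such an $A^0$, apply Lemma~\ref{lem:first} to each set counted by $Z^0$ with $|S^c|\ge\delta n$. The probability that $\cG_\delta$ holds and one of them has $\mu(S)\le\eps$ is at most $Cn^{2m}e^{-\zeta n/2}$. Thus (b) fails with probability at most $C/L'+o(1)$, and $L'$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that two slightly stronger statements hold w.h.p., for any fixed $L,C\ge1$.
\begin{enumerate}[nosep,label=(T\arabic*)]
\item For a story: if $N^{m/2}\le Z(L/n)e^{-\zeta n}$, then a minimizer $S$ of $\mu$ over $\cS$ has $\mu(S)\le N^{-1/2}/n$ and instills the story.
\item For any box: if $N^{m/2}\ge(1+Z(1/n))e^{\zeta n}$, then $\mu(S)>C\lambda$ for all $S\in\cS$.
\end{enumerate}

For (T1), the bound on $\mu(S)$ is Lemma~\ref{lem:count}(a) with $\eps=N^{-1/2}/n$ and $\zeta/2$. By \eqref{eq:sample}, $\theta(\hat\Sigma_S)$ is then within $o(\lambda)$ of $K$. By faithfulness and compactness, each partial correlation vanishes on $K$ if $H$ implies that it does, and is bounded away from zero on $K$ otherwise. So the receiver declares exactly the d-separations of $H$.

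For (T2), note that $\lambda$ is decreasing in $N$, and that $\log N=O(n)$ at the smallest $N$ allowed by the premise. Hence $(1+Z(1/n))(C\lambda)^m\le e^{-\zeta n/2}$, and Lemma~\ref{lem:count}(b) applies.

Part~1 is (T1). In part~2, $N$ is exponentially large, so all estimation errors are $o(\lambda)$ simultaneously. A disclosure that instilled the story would have $\mu(S)\le2\lambda$, contrary to (T2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:twin}]
Keep the law of $c_S$ and the regression coefficients $\tilde A^S$. Replace the residual covariance $\Sigma_S$ by the matrix $\Sigma'$ whose parameters are the nearest point of $K$. Let $B'$ and $D'$ hold its link coefficients and residual variances. The new distribution is that of
\[
X=B'X+(\Id-B')(\tilde A^S)^\top c_S+e',\qquad e'\sim\mathcal N(0,D'),
\]
a world with true model $H$. The Kullback--Leibler divergence between the two samples is at most $CN\|\Sigma_S-\Sigma'\|^2\le CN\mu(S)^2\le C/n^2$. Apply Pinsker's inequality.
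\end{proof}

\subsection{Producing rough fits}

By \eqref{eq:hide}, withholding one more control adds a small rank-one matrix to $\Sigma_S$. These increments can be steered.

\begin{lemma}[Steering]\label{lem:steer}
Let $A$ be regular, $\delta>0$ and $0<\chi\le1/d$. There are $r\in(0,1/2]$ and $L$, not depending on $\Psi$, with the following property. Call a symmetric matrix $Q$ \emph{admissible} if $0<\tr Q\le r$ and $Q\succeq\chi(\tr Q)\Id$. Let $I\subseteq S$ be nonrandom with $|I|\ge\delta n$, and let $Q$ be a function of $A_{S^c}$. Except with probability $Ce^{-bn}$, if $Q$ is admissible then some $J\subseteq I$ with $|J|\le n\tr Q$ satisfies
\[
\|\Sigma_{S\setminus J}-\Sigma_S-Q\|\le L/n .
\]
\end{lemma}

\begin{proof}
Reveal $A_{S^c}$ and put $Q_0=Q/\tr Q$. We examine the rows in $I$ one at a time, adding some of them to $J$. At each stage let
\[
\Delta=n(\Sigma_{S\setminus J}-\Sigma_S)-|J|Q_0 .
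\]

\emph{A good direction exists.} If $\Delta\ne0$, the matrix $Q_0-\chi\Delta/\|\Delta\|$ is positive semidefinite with trace at most $2$. It is therefore a convex combination of matrices $ww^\top$ with $|w|^2\le2$. For one such vector $w_*$, we have $\langle\Delta,w_*w_*^\top-Q_0\rangle\le-\chi\|\Delta\|$. If $\Delta=0$, take $w_*=0$. Every $w$ with $|w-w_*|\le\chi/8$ has $\|ww^\top-w_*w_*^\top\|\le\chi/2$ and $\|ww^\top-Q_0\|\le5$, so
\begin{equation}\label{eq:drift}
\|\Delta+ww^\top-Q_0\|^2\le\|\Delta\|^2-\chi\|\Delta\|+25 .
\end{equation}

\emph{It is found with constant probability.} Let $S'=S\setminus J$. All rows outside $S'$ have been revealed. Stop if together they have norm above $C_0$, which ever happens with probability at most $e^{-n}$. Otherwise, by \eqref{eq:tilde}, the conditional means of the unexamined rows of $\tilde A^{S'}_I$ have total squared norm at most $C$. While at least $\delta n/2$ rows of $I$ are unexamined, one of them, $l$, has a mean of norm at most $C/\sqrt{\delta n}$. Reveal $A_l$. By \eqref{eq:hide}, withholding $c_l$ would add $ww^\top/n$ to $\Sigma_{S'}$, where
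\[
w^\top=\sqrt{n\Var(c_l\mid c_{S'\setminus\{l\}})}\;\tilde A^{S'}_l .
\]
Given the past, $w$ is Gaussian with bounded mean and covariance between $b\,\Id$ and $C\Id$. So $|w-w_*|\le\chi/8$ with probability at least some constant $p>0$. Add $l$ to $J$ exactly when this happens.

Take $r=p\delta/4$. By a Chernoff bound, $|J|$ reaches $\lfloor n\tr Q\rfloor$ within $\delta n/2$ trials, except with exponentially small probability. We stop at that point. By \eqref{eq:drift}, $\|\Delta\|\le25/\chi+5$ throughout, so $L=25/\chi+6$ works.
\end{proof}

We mostly use a counting form of the lemma. Let $\cF$ be a nonrandom family of sets of size at least $\delta n$. Suppose that for each $S\in\cF$ a matrix $Q_S$, depending on $A_{S^c}$, is admissible with trace at most $t\le r$, with probability $1-o(1)$ uniformly in $S$. Take $I=S$. By Markov's inequality, w.h.p.\ steering succeeds for half of $\cF$. A given outcome $S\setminus J$ arises from at most $e^{h(t)n}$ starting sets. Hence w.h.p.
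\begin{equation}\label{eq:many}
\text{steering produces at least }\tfrac12|\cF|e^{-h(t)n}\text{ distinct disclosures.}
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:bystander} and~\ref{thm:reverse}}

\begin{proof}[Proof of Theorem~\ref{thm:bystander}]
\emph{Large samples.} Take a box for $H$ whose intervals contain all the values that arise for bounded $A$. In $H$, the endpoints $X_i,X_j$ of a missing link, with $i<j$, are d-separated by the other variables preceding $X_j$. All estimation errors are $o(\lambda)$, so a disclosure that instills $H$ has $\mu(S)\le C\lambda$. Since $Z(1/n)\le|\cS|$, (T2) with $\zeta/2$ rules this out.

\emph{Small samples.} Choose $\delta\le1/2$ with $h(\delta)<\zeta$, and let $\cF$ consist of the sets in $\cS$ of size at least $\delta n$. The premise gives $|\cS|\ge e^{\zeta n}$, so $|\cF|\ge|\cS|/2$.

Let $\Sigma_S^\circ$ be $\Sigma_S$ with all off-diagonal entries that involve a bystander set to zero. Those entries vanish in $\Psi$. A bystander's column of $A$ is distributed as $\mathcal N(0,\sigma^2\Id/n)$ and is independent of the other columns. So \eqref{eq:sigma} gives $\E\|\Sigma_S-\Sigma^\circ_S\|^2\le C/n$.

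For bounded $A$, the matrix $\Sigma_S^\circ$ lies in the compact set $\mathcal C$ of matrices that have this pattern of zeros and eigenvalues in $[1/C_1,C_1]$. In such a matrix every regression coefficient involving a bystander vanishes, so it satisfies the independences of $H$. The same is true of its positive multiples. Fix a small $t>0$. By density and compactness, there are finitely many matrices $\Sigma^{(1)},\dots,\Sigma^{(q)}$, faithful to $H$, such that every element of $(1+t)\mathcal C$ is within $t/(4C_1)$ of one of them. Place each $\Sigma^{(i)}$ in a story $(H,K_i)$, with counting function $Z_i$.

For $S\in\cF$, let $Q_S=\Sigma^{(i)}-\Sigma_S$, where $\Sigma^{(i)}$ is nearest to $(1+t)\Sigma_S^\circ$. With probability $1-o(1)$, $Q_S$ is within $t/(2C_1)$ of $t\Sigma_S^\circ$, so its eigenvalues lie in $[t/(2C_1),2C_1t]$. Take $\chi=1/(4dC_1^2)$, which does not depend on $t$. Then choose $t$ so that $2dC_1t\le r$ and $h(2dC_1t)\le\zeta/8$.

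The menu is closed under taking subsets. So by \eqref{eq:many} and the pigeonhole principle, w.h.p.\ some $i$ has $Z_i(L/n)\ge|\cS|e^{-\zeta n/6}$, for a constant $L$. Now (T1), applied to each of the $q$ stories, completes the proof. For later use, Lemma~\ref{lem:count}(a) also shows that w.h.p.\ some $i$ has
\begin{equation}\label{eq:lots}
Z_i(\eps)\ge|\cS|\,\eps^me^{-\zeta n/2},\qquad\eps=N^{-1/2}/n.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
\emph{Part 1.} Let $H$ be $x\to y\leftarrow z$. It has $m=1$, and no other DAG is equivalent to it. The first claim is Theorem~\ref{thm:bystander} with $k=n-1$.

Against the exhaustive receiver, the sender keeps the disclosure small enough to avoid accidental zeros. Let $k$ be the least integer for which $\cS=\{S:|S|\le k\}$ satisfies $|\cS|\ge\sqrt Ne^{\zeta n/8}$. Then $1\le k\le n/2$. By minimality,
\[
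\frac{4^{k-1}}{n+1}\le\binom{n}{k-1}<\sqrt Ne^{\zeta n/8}.
\]
Since $N\ge e^{\zeta n}$, it follows that $2^k/\sqrt N\le n^Ce^{-3\zeta n/16}$.

Let $\eps=N^{-1/2}/n$. By \eqref{eq:lots} with $\zeta/8$ in place of $\zeta$, w.h.p.\ at least $|\cS|\eps e^{-\zeta n/16}$ sets in $\cS$ fit one of the stories $(H,K_i)$ to within $\eps$. For each of them, the partial correlation of $x$ and $z$ given $c_S$ is at most $C\eps$ in absolute value. Call this event $F_S$. It depends only on $A_{S^c}$. By Lemma~\ref{lem:anti} with $[n]$ as its set, and since $\eps\ge 2^{-n}/n$,
\[
\Pr(F_S)\le Cn\eps\log(1/\eps)+e^{-n}\le n^C\eps.
\]

Call $S$ \emph{spoiled} if $A$ is bounded, $F_S$ holds, and some statement covered by Lemma~\ref{lem:anti} for the set $S$ has $|\varrho|\le2\lambda$. There are at most $n^C2^k$ such statements. Applying that lemma conditionally on $A_{S^c}$, the expected number of spoiled sets is at most
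\[
|\cS|\,\eps\,n^C2^k/\sqrt N\le|\cS|\,\eps\,n^{C}e^{-3\zeta n/16}.
\]
By Markov's inequality, w.h.p.\ one of the fitting sets is not spoiled. The sender discloses it.

All estimation errors are $o(\lambda)$. So among the statements that mention a focal variable, the receiver declares $(x\perp z\mid c_S)$ and no other. This matches the DAG that consists of $H$ together with mutually nonadjacent controls, each a parent of $x$, $y$ and $z$. If $\Gamma$ is diagonal, she also declares every statement about the controls alone, and this matches the same DAG. In any consistent DAG, $y$ is adjacent to both $x$ and $z$, while $x$ and $z$ are d-separated by a set that excludes $y$. This forces $x\to y\leftarrow z$.

\emph{Part 2.} Apply Lemma~\ref{lem:anti} with $S=[n]$ and $u=2\lambda$, and take a union bound over at most $n^C2^n$ statements. W.h.p.\ the tests reject every statement that mentions a focal variable, except possibly those of the form $(X_i\perp X_j\mid X_J,c_{[n]})$. These are governed by $\Psi$, and w.h.p.\ they are declared true exactly when $z\in\{X_i,X_j\}$.

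After any disclosure, therefore, the set of declared statements is unchanged when $x$ and $y$ are exchanged. So is the set of consistent DAGs. If one consistent DAG has a directed path from $x$ to $y$, another has a directed path from $y$ to $x$, and the receiver is not persuaded.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dissuade}}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Let $H$ be the empty graph on $x,y$. Let $K$ be a box whose variance intervals are $[1/C,C]$ for a large $C$. This is a story with $m=1$.

\emph{Part 1.} Write $A=A'+\eta G/\sqrt n$, where $A'$ is regular, $G$ is an independent standard normal matrix, and $\eta>0$ is a small constant. Let $f'$ be the function $f$ computed from $A'$. By \eqref{eq:sigma}, if $\eta$ is small enough, then w.h.p.\ $|f(S)-f'(S)|\le\tau/2$ for all $S$. Both $\{S:f'(S)>0\}$ and its complement then have at least $R(\tau)$ elements.

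Let $\|A\|_*=\max_{S}\max_{l\in S}|\tilde A^S_l|$. This is a norm, and $\|A\|_*\to0$ in probability by assumption. The matrix $A'$ is the average of $A$ and $A'-\eta G/\sqrt n$, which have the same law. Hence $\|A'\|_*\to0$ in probability too. By \eqref{eq:hide}, there is a sequence $u_n\to0$ such that w.h.p.\ $|f'(S)-f'(S\setminus\{l\})|\le u_n$ for all $S$ and $l\in S$.

A set of at most half the vertices of the cube $\{0,1\}^n$ has at least as many boundary edges as elements \citep{Harper}. So $f'$ changes sign along at least $R(\tau)$ edges, and at least $R(\tau)/n$ sets have $|f'(S)|\le u_n$. Choose $\delta\le1/2$ with $h(\delta)<\zeta$, and let
\[
\cF=\{S:|f'(S)|\le u_n,\ |S|\ge\delta n\}.
\]
The premise gives $R(\tau)\ge e^{\zeta n}$, so $|\cF|\ge R(\tau)/(2n)$.

Condition on a bounded $A'$. Then $\cF$ is nonrandom and $A$ is regular, with constants that depend on $\eta$. The two columns of $G$ are independent, so $f(S)-f'(S)$ has mean zero and variance $O(1/n)$. Take $\chi=1/4$ and a constant $t>0$ with $2t\le r$ and $h(2t)\le\zeta/3$. For $S\in\cF$, the matrix
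\[
Q_S=\begin{pmatrix}t&-f(S)\\-f(S)&t\end{pmatrix}
\]
is admissible with probability $1-o(1)$, and $\Sigma_S+Q_S$ is diagonal. At most one steered set is the full disclosure. So \eqref{eq:many} gives $Z(L/n)\ge R(\tau)e^{-\zeta n/2}$ for a constant $L$, and (T1) applies.

\emph{Part 2.} A set with $\mu(S)\le1/n$ has $|f(S)|\le\tau$, so $Z(1/n)\le R(-\tau)$. A disclosure that dissuades has $\mu(S)\le C\lambda$, which (T2) rules out.

\emph{Part 3.} Let $A$ be bounded and take any $S$. We find $2^{\lfloor\alpha n\rfloor}$ sets on which $f$ is within $\tau$ of $f(S)$, for a small constant $\alpha$.

If $|S|\ge n/2$, choose the $\lfloor\alpha n\rfloor$ rows of $\tilde A^S$ with the smallest norms. Their total squared norm is at most $C\alpha$. By \eqref{eq:hide}, withholding any subset of them changes $f$ by at most $C\alpha$. If $|S|<n/2$, choose instead the $\lfloor\alpha n\rfloor$ smallest rows of $U=P_SA$ outside $S$. For any subset $J$ of them,
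\[
\Sigma_S-\Sigma_{S\cup J}=U_J^\top\big((P_S)_{JJ}\big)^{-1}U_J ,
\]
which again has norm at most $C\alpha$. Choose $\alpha$ with $C\alpha\le\tau$. Apply this to one set with $f\ge2\tau$ and one with $f\le-2\tau$.

\emph{Part 4.} If $R(-\tau)=0$, every partial correlation of $x$ and $y$ is at least $b\tau$ in absolute value. By \eqref{eq:sample} and a union bound over $2^n$ sets, w.h.p.\ all estimates are at least $b\tau/2>\lambda$ in absolute value once $N\ge Cn$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Let $s$ be the least eigenvalue of $\Sigma^*$. Take $r$ from Lemma~\ref{lem:steer} with $\delta=1/2$ and $\chi=s/(2\tr\Sigma^*)$. It does not depend on $D$. Put $t=r/\tr\Sigma^*$. The matrix $t\Sigma^*$ is faithful to $H$ and has the same link coefficients as $\Sigma^*$. Place it in a story whose link intervals have length at most $u$.

For a small $\alpha\le1/2$, let $I_0$ index the $\lfloor\alpha n\rfloor$ rows of $\E A$ with the smallest norms, and let $I=[n]\setminus I_0$. W.h.p.\ $\|A_{I_0}\|^2\le C\alpha$, so $\|\Sigma_S\|\le\|\Psi\|+C\alpha$ for every $S\supseteq I$. Choose $\alpha$ and $\bar\omega$ to make this at most $ts/2$. Then $Q_S=t\Sigma^*-\Sigma_S$ is admissible.

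Steer each of the $2^{\lfloor\alpha n\rfloor}$ sets $S\supseteq I$, withholding only controls in $I$. The outcomes are distinct, because they differ on $I_0$. W.h.p.\ half of the attempts succeed, so $Z(L/n)\ge2^{\lfloor\alpha n\rfloor-1}-1$ for a constant $L$. By (T1), the proposition holds for any $b<2\alpha(\log2)/m$.
\end{proof}

\end{document}
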